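# The Price of Closing the Modality Gap: Neighborhood Crowding, Polynomial Dimension, and an Exact Recall Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive models embed their two modalities with different marginal laws, and many methods try to remove this modality gap. We prove that on many-to-many data, accurate retrieval requires the gap, whatever the loss, temperature or architecture. The hypothesis on the data is a decorrelation condition that holds, for example, when conditional expectation between the modalities is smoothing. Under it, encoders with matched marginals need dimension $N^{\Omega(1)}$ to keep average Recall@1 against $N$ negatives above $1/2+\varepsilon$. On an explicit example, encoders with a gap have perfect recall in dimension five for every $N$. The threshold $1/2$ is sharp. For incidence data we determine the whole trade-off: when $\log N\ll d\le N^{o(1)}$, the best two-way recall at marginal overlap $\alpha$ tends to $1-\varphi(\alpha)$, where $\varphi$ is an explicit profile of the data. The lower bounds come from one geometric theorem: once the modalities are pooled, almost no positive pair can be a pair of mutual near neighbors.

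## 1. Introduction

CLIP-style models retrieve well although their image and text embeddings occupy different regions of the sphere (Radford et al., 2021; Liang et al., 2022). Cai et al. (2026) trace this gap to the objective. They find a negative symmetric KL divergence between the two marginals in the large-batch InfoNCE energy, and they suggest that training should control this divergence. Their analysis holds the alignment potentials fixed while the marginals move. It therefore leaves open the question on which the suggestion depends: can the marginals be matched at all without losing the pairing?

If the modalities share a continuous variable that each can compute exactly, they can. Both encoders map that variable to the same point. Often, however, a caption fits many images and an image fits many captions, and these sets overlap without forming classes. We show that for such data the answer is no, unless the embedding dimension is a power of the number of candidates.

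The obstruction is geometric. Retrieval asks that the ball around an image that reaches its caption contain almost no other captions. If the marginals agree, the ball also contains almost no other images. We prove that both ends of a typical positive pair cannot have such empty balls. At one end, the ball holds at least an inverse-polynomial fraction $(2d)^{-C}$ of the data. An accurate model must fill this ball with items of the query's own modality, and that is a modality gap.

**Contributions.** We prove:

1. a neighborhood-crowding theorem for arbitrary encoders, with polynomial dependence on the dimension (Thm. 3.1);
2. an upper bound on recall, and a lower bound on the InfoNCE loss, in terms of marginal overlap (Thm. 4.1);
3. matching constructions, which give the exact recall–overlap frontier (Thm. 4.2);
4. a separation between dimension $5$ and dimension $N^{\Theta(1)}$ on data whose two conditional laws are identical (Prop. 5.1).

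## 2. Problem Setup

**Data, encoders, and induced laws.** A positive pair $(X,Y)$ has law $P$ on a product $\mathcal X\times\mathcal Y$ of standard Borel spaces, with non-atomic marginals $p_x,p_y$. Encoders are arbitrary measurable maps $f:\mathcal X\to\mathbb R^d$ and $g:\mathcal Y\to\mathbb R^d$. Their marginals are $q_f=f_\#p_x$ and $q_g=g_\#p_y$. Similarity is any strictly decreasing function of Euclidean distance, which covers cosine similarity on the sphere and the RBF similarity. All encoders that we construct have unit norm.

**Ranks, recall, and InfoNCE.** Let $B_X$ and $B_Y$ be the closed balls of radius $\|f(X)-g(Y)\|$ centered at $f(X)$ and $g(Y)$. The *cross-modal ranks* of the pair are
$$\mathrm{rk}_X=q_g(B_X),\qquad \mathrm{rk}_Y=q_f(B_Y).$$
Draw $N$ independent negatives in each direction. A query succeeds if its partner is strictly closer than every negative. The average Recall@1 and the *two-way recall* are
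$$\mathrm{AvgR}_N=\tfrac12\mathbb E\big[(1-\mathrm{rk}_X)^N+(1-\mathrm{rk}_Y)^N\big],\qquad R_N=\mathbb E\big[(1-\mathrm{rk}_X)^N(1-\mathrm{rk}_Y)^N\big].$$
They satisfy $R_N\le\mathrm{AvgR}_N\le(1+R_N)/2$. The symmetric InfoNCE loss $\mathcal L_{\mathrm{Sym},N}$ averages $\mathbb E\log\big(1+\sum_{i\le N}e^{(s_i-s_0)/\tau}\big)$ over the two directions. Here $s_0$ is the similarity to the partner, the $s_i$ are the similarities to the negatives, and $\tau>0$.

**Many-to-many pairings.** Let $M(\eta)$ be the least $M$ such that $\mathcal X$ and $\mathcal Y$ have measurable partitions, each with at most $M$ cells, for which
$$|\mathbb E_P[u(X)v(Y)]|\le\eta\,\|u\|_{L^2(p_x)}\|v\|_{L^2(p_y)}\tag{1}$$
whenever at least one of $u,v$ has mean zero on every cell of its partition. The cells can be read as coarse concepts. Inequality (1) says that no feature finer than these concepts is strongly correlated with a feature of the other modality.

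**Assumption 2.1 (Diffuse pairing).** There is $\beta<\infty$ with $M(\eta)\le\eta^{-\beta}$ for all $0<\eta\le1/2$.

*Remark 2.1 (When Asm. 2.1 holds).* It holds on closed manifolds whenever conditional expectation gains a positive amount of Sobolev regularity (Prop. A.1). It allows infinite mutual information. It is preserved by adding independent nuisance variables to each modality, and by replacing a fraction of the captions with independent ones. It excludes data such as $Y=X$, for which no gap is needed.

The next condition is used only to show that our bounds are attained.

**Definition 2.1 (Incidence pairing).** $P$ is an *incidence pairing of rank $d_0$* if there are unit-norm maps $u,v$ into $\mathbb R^{d_0}$ and a number $t$ such that $\langle u(x),v(y)\rangle\le t$ everywhere, with equality $P$-a.s. and strict inequality $p_x\otimes p_y$-a.e.

These encoders have both ranks zero almost surely. Hence $R_N=1$ for all $N$, and their InfoNCE loss tends to zero as $\tau\to0$.

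**Definition 2.2 (Marginal overlap).** Set
$$\alpha_k(f,g)=1-\sup_U|q_f(U)-q_g(U)|,$$
where $U$ ranges over unions of at most $k$ closed balls. Define $\alpha_{\mathrm{TV}}\le\alpha_k$ in the same way with all Borel sets.

On the sphere, a union of $k$ balls is an OR of $k$ linear classifiers. Small $\alpha_k$ therefore means that a simple probe detects the gap. Matched marginals have overlap one.

**Definition 2.3 (Exposure profile).** For $\alpha\in[0,1]$, set
$$\varphi(\alpha)=\inf\{P(A\times B):p_x(A)\ge\alpha,\ p_y(B)\ge\alpha\}.$$

The profile is nondecreasing and $\varphi(1)=1$. By non-atomicity, the infimum may be taken over sets of mass exactly $\alpha$. Let $\lambda$ be the maximal correlation of $X$ and $Y$, the supremum of $\mathrm{corr}(u(X),v(Y))$. Applying it to indicators gives
$$\varphi(\alpha)\ge\alpha^2-\lambda\alpha(1-\alpha).\tag{2}$$

## 3. Pooled Geometry: Neighborhood Crowding

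The central result makes no assumption about how the encoders were obtained. It is stated for subsets of the data because §4 needs that form. Proofs for this section are in App. C.

**Theorem 3.1 (Neighborhood crowding).** *Assume Asm. 2.1. For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\beta)$ with the following property. Let $d\ge1$, let $f,g$ be encoders into $\mathbb R^d$, and let $\mathcal X_0\subseteq\mathcal X$, $\mathcal Y_0\subseteq\mathcal Y$ be measurable. Put*
$$\nu=f_\#(p_x|_{\mathcal X_0})+g_\#(p_y|_{\mathcal Y_0}),\qquad\delta=(2d)^{-C},$$
*where the restrictions are not renormalized. Then*
$$P\big(X\in\mathcal X_0,\ Y\in\mathcal Y_0,\ \nu(B_X)<\delta,\ \nu(B_Y)<\delta\big)\le\varepsilon.$$

Covering arguments in $\mathbb R^d$ lose factors exponential in $d$, so they say nothing once $d\gg\log N$. The polynomial $\delta$ in Thm. 3.1 keeps the bound in force up to $d=N^{\Omega(1)}$.

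A first consequence concerns mixed-modality search, in which each query faces $N$ negatives from *each* modality.

**Corollary 3.1 (Mixed-modality search).** *With $\varepsilon,\delta$ as in Thm. 3.1, every pair of encoders has two-way mixed-modality recall at most $\varepsilon+e^{-N\delta}$.*

This bound also applies after any post-processing of the individual embeddings within $\mathbb R^d$, such as centering or whitening.

> **Takeaway 1 (Pooled geometry).** On diffuse data, almost every positive pair has an end at which an inverse-polynomial fraction of the data is at least as close as the partner.

## 4. Cross-Modal Retrieval: The Recall–Overlap Frontier

Proofs for this section are in App. D.

### 4.1 What Overlap Costs

**Theorem 4.1 (Price of overlap).** *Assume Asm. 2.1. For every $\varepsilon\in(0,1)$ there is an integer $C=C(\varepsilon,\beta)$ with the following property. For encoders $f,g$ into $\mathbb R^d$, put $k=(2d)^C$ and $\alpha=\alpha_k(f,g)$. Then*
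$$P\big(\max(\mathrm{rk}_X,\mathrm{rk}_Y)\ge1/k\big)\ge\varphi(\alpha)-\varepsilon.\tag{3}$$
*Consequently, for every $N\ge k$ and every temperature,*
$$R_N\le1-\varphi(\alpha)+\varepsilon+e^{-N/k},\qquad\mathcal L_{\mathrm{Sym},N}\ge\tfrac12\big(\varphi(\alpha)-\varepsilon\big)\log\frac Nk.$$
*In particular, $q_f=q_g$ implies $\mathrm{AvgR}_N\le\frac12\big(1+\varepsilon+e^{-N/k}\big)$.*

Constant encoders have loss $\log(N+1)$. So in dimension $N^{o(1)}$, matched marginals leave asymptotically at least half of the chance-level loss. The theorem also forces a gap on models that are far from optimal.

**Corollary 4.1 (Low loss forces a gap).** *Assume Asm. 2.1 and $d_N=N^{o(1)}$. If encoders $f_N,g_N$ into $\mathbb R^{d_N}$ satisfy $\mathcal L_{\mathrm{Sym},N}=o(\log N)$ at some temperatures $\tau_N$, or satisfy $R_N\to1$, then*
$$\limsup_{N\to\infty}\alpha_{\mathrm{TV}}(f_N,g_N)\le\frac{\lambda}{1+\lambda}.$$

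For an incidence pairing with $d_N\ge d_0$, the infimum of the loss over encoders and temperature is zero. The corollary then covers every model within $o(\log N)$ of the global optimum.

### 4.2 The Bounds Are Attained

**Theorem 4.2 (Exact frontier).** *Let $P$ be an incidence pairing that satisfies Asm. 2.1. Suppose $d_N/\log N\to\infty$ and $d_N=N^{o(1)}$. Taking suprema over unit-norm encoders into $\mathbb R^{d_N}$:*

*(i) for every $\alpha\in[0,1]$,*
$$\sup\{R_N(f,g):\alpha_{\mathrm{TV}}(f,g)\ge\alpha\}\longrightarrow1-\varphi(\alpha);$$

*(ii) for matched marginals,*
$$\sup\{\mathrm{AvgR}_N(f,g):q_f=q_g\}\longrightarrow\tfrac12.$$

The construction for (i) gives up the pairs with both ends in the shared region and keeps all others. The construction for (ii) arranges the data in a hierarchy of hubs, so that almost every pair is retrieved in exactly one direction.

> **Takeaway 2 (The price of closing the gap).** Between logarithmic and polynomial dimension, overlap $\alpha$ costs exactly $\varphi(\alpha)$ in two-way recall. No regularizer or alternative loss can improve this trade-off.

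## 5. A Solvable Example

Fix $n\ge3$. Let $(X,Y)$ be a uniformly random pair of orthogonal unit vectors in $\mathbb R^n$. An image is a point of the sphere, and a caption states one linear equation that the point satisfies. The law is exchangeable, so the two conditional laws are the same.

**Proposition 5.1 (Orthogonality pairing).**

*(i) This is an incidence pairing of rank $n(n+1)/2-1$. It satisfies Asm. 2.1, and $\lambda=1/(n-1)$.*

*(ii) Fix $c\in(1/2,1)$. The least dimension in which unit-norm encoders with $q_f=q_g$ reach $\mathrm{AvgR}_N\ge c$ is $N^{\Theta(1)}$.*

For $n=3$, five dimensions give perfect recall for every $N$, while matched marginals need a power of $N$ to reach $51\%$. For general $n$, Cor. 4.1 shows that low-loss models of dimension $N^{o(1)}$ have marginals at total variation distance at least $1-1/n-o(1)$. Thus a gap can be forced by data with no asymmetry between the modalities.

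## 6. Related Work

**Explanations of the modality gap.** The gap has been attributed to initialization and training (Liang et al., 2022; Chowers et al., 2026), dimension collapse (Yi et al., 2025), and low temperature with independent encoders (Mager et al., 2026). Cai et al. (2026), our starting point, identify the divergence term in the population energy and emphasize heterogeneous conditional laws. Bangachev et al. (2025) prove linear separability for zero-loss configurations of finitely many one-to-one pairs when the margin exceeds the absolute relative bias. Aligned zero-loss configurations also exist in that setting. Our results rule out every accurate gap-free model of subpolynomial dimension, under a condition on the data alone.

**Closing the gap.** Yin et al. (2026) and Grassucci et al. (2026) modify training to reduce the gap, and Li et al. (2025) study its effect on mixed-modality search. The effects of such interventions are also examined by Sharma and Saxena (2026) and in arXiv:2612.33336. Jiang et al. (2023) show that exact *pairwise* alignment can lose information about a downstream label. We constrain only the marginals, allow partial overlap, and measure the cost on retrieval itself.

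**Dimension and expressivity.** Stuart and Wolf (2026) prove universal approximation for two-tower models. Weller et al. (2025) relate exact retrieval to sign rank, which is bounded for incidence relations and so cannot detect our obstruction. Neyshabur et al. (2013) show that two different binary hash maps can be much shorter than one. The closest mathematical precedent we know is the spectral bound of Bilu and Linial (2005) on exact distance-threshold representations of dense regular graphs. Thm. 3.1 allows a different threshold at every point and neighborhoods of vanishing mass. It applies even if only a small constant fraction of the pairs is represented.

**Borrowed techniques.** Scaling a kernel by nearest-neighbor radii follows Zelnik-Manor and Perona (2004). The rank estimate and the use of tensor powers are classical (Welch, 1974; Alon, 2009). Passing to tighter clusters until none remains is in the spirit of Andoni and Razenshteyn (2015). Our constructions use hubs (Radovanović et al., 2010) and a coordinate of opposite signs, as in the adapters of Bangachev et al. (2025).

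## 7. Conclusion

On diffuse many-to-many data, the modality gap is what makes low-dimensional retrieval possible. Positive pairs necessarily have crowded neighborhoods, and a gap fills those neighborhoods with items that are not candidates. For incidence data, a model that closes the gap must either pay the recall given by Thm. 4.2 or use dimension that is not subpolynomial in $N$. App. E states the limits of these results.

## A. Interpretation of the Assumption

**Proposition A.1 (Smoothing pairings are diffuse).** *Let $\mathcal X,\mathcal Y$ be closed Riemannian manifolds, and let $p_x,p_y$ have densities bounded above and away from zero. Suppose $v\mapsto\mathbb E[v(Y)\mid X=\cdot]$ and $u\mapsto\mathbb E[u(X)\mid Y=\cdot]$ are bounded from $L^2$ to the Sobolev space $H^s$ for some $s>0$. Then Asm. 2.1 holds.*

*Proof.* Partition $\mathcal X$ into $O(h^{-\dim\mathcal X})$ cells of diameter at most $h$. Let $u,v$ have norm one, with $u$ of mean zero on each cell. Split $\mathbb E[v(Y)\mid X=\cdot]$ at Laplace frequency $\Lambda\ge1$.

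The high-frequency part has $L^2$ norm $O(\Lambda^{-s})$. By Sobolev embedding, the low-frequency part has Lipschitz constant $O(\Lambda^a)$ with $a=2+\dim\mathcal X/2$. It is therefore within $O(h\Lambda^a)$ of a function that is constant on cells, and $u$ is orthogonal to such functions. Hence $|\mathbb E_P[uv]|=O(\Lambda^{-s}+h\Lambda^a)$.

This is at most $\eta$ for some $\Lambda$ and $1/h$ polynomial in $1/\eta$. The argument for $\mathcal Y$ is the same. Constant factors are absorbed into $\beta$ because $\eta\le1/2$. ∎

## B. Lemmas

All Hilbert spaces are real and separable. Throughout, $\gamma=(d+3)^{-5}$.

### B.1 A Kernel That Detects Mutual Neighbors at Every Scale

For points $\omega=(z,r)$ and $\omega'=(z',r')$ of $\mathbb H=\mathbb R^d\times(0,\infty)$, define
$$K(\omega,\omega')=\frac{2rr'}{\|z-z'\|^2+r^2+r'^2}.$$

**Lemma B.1.**

*(i) $K(\omega,\omega')=\langle\Phi(\omega),\Phi(\omega')\rangle$ for a continuous map $\Phi$ from $\mathbb H$ to the unit sphere of a Hilbert space.*

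*(ii) If $|r-r'|\le\|z-z'\|\le\min(r,r')$, then $K\ge2/3$. If $\|z-z'\|\ge\max(r,r')$, then $K\le2/3$.*

*(iii) If $\omega,\omega'$ are i.i.d. and $\Pr(K>2/3)\le\gamma$, then $\mathbb EK\le2/3-\gamma$.*

*Proof.* (i) We have
$$K=2\int_0^\infty(re^{-sr^2})(r'e^{-sr'^2})\,e^{-s\|z-z'\|^2}\,ds.$$
Gaussian kernels are positive semidefinite, so $K$ is too. It is continuous and equals one on the diagonal.

(ii) Say $r\le r'$. In the first case $r'\le2r$. The denominator of $K$ is then at most $2r^2+r'^2\le3rr'$, since $(r'-r)(r'-2r)\le0$. In the second case it is at least $r^2+2r'^2\ge3rr'$, since $(r'-r)(2r'-r)\ge0$.

(iii) Put $D=d+3\ge4$ and $a=(2D)^{-1/2}$. The kernel
$$G=3-\frac2K=3-\frac{\|z\|^2+r^2}{r}\cdot\frac1{r'}-\frac1r\cdot\frac{\|z'\|^2+r'^2}{r'}+2\Big\langle\frac zr,\frac{z'}{r'}\Big\rangle$$
is symmetric, has rank at most $D$, and equals one on the diagonal. Among any $2D$ points, repetitions allowed, some pair has $|G|>a$. Otherwise their matrix would satisfy
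$$\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\operatorname{tr}G^2}\ge\frac{4D^2}{2D+(2D-1)}>D.$$
A union bound over the pairs of $2D$ i.i.d. points gives $\Pr(|G|>a)\ge1/(2D^2)$.

Since $G>0$ exactly when $K>2/3$, we get $\Pr(G<-a)\ge1/(2D^2)-\gamma$. On that event $K\le2/(3+a)\le2/3-a/6$. Using $K\le1$,
$$\mathbb EK\le\frac23-\frac a6\Big(\frac1{2D^2}-\gamma\Big)+\frac\gamma3\le\frac23-\frac{a}{12D^2}+\frac\gamma2.$$
Finally, $a/(12D^2)=\gamma D^{5/2}/(12\sqrt2)\ge3\gamma/2$. ∎

### B.2 Large Pieces with Small Fluctuations

Let $(\Omega,p)$ be a probability space with a measurable map to $\mathbb H$, and regard $\Phi$ and $K$ as functions on $\Omega$ and $\Omega^2$. For a set $S$ of positive mass, let $p_S$ be the conditional law and $\mathbb E_S$ its expectation. Define the *mean* and the *slack*
$$m_S=\mathbb E_S\Phi,\qquad b_S=\tfrac23-\|m_S\|^2.$$
The slack is the amount by which the average of $K$ on $S\times S$ falls below $2/3$.

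**Lemma B.2.** *For each $\zeta\in(0,1)$ there is $L\ge1$, independent of $d$, with the following property. If $(p\otimes p)(K>2/3)\le\gamma^{3L}$, then there are sets $S^\circ\subseteq S\subseteq\Omega$ such that:*

*(a) $p(S)\ge\gamma^L$, $b_S\ge\gamma$ and $p_S(S^\circ)\ge1-\zeta$;*

*(b) $|\langle\Phi-m_S,m_S\rangle|\le b_S/8$ on $S^\circ$;*

*(c) for $e=\mathbf 1_{S^\circ}(\Phi-m_S)$, the operator $\Sigma=\mathbb E_S[e\otimes e]$ satisfies $\|\Sigma\|_{\mathrm{HS}}\le\zeta b_S$.*

> **Proof intuition.** We pass to subsets as long as this reduces the slack by a fixed factor. The slack cannot fall below $\gamma$, so there are only $O(\log d)$ steps. At the end, no single direction carries much variance. Variance spread over many directions would give the residual inner products at least Gaussian moment growth. The threshold $2/3$ forbids this unless the variance is small.

*Proof.* Choose an integer $j\ge2$ with $3(2/j!)^{1/(2j+2)}\le\zeta$. Then choose $0<\kappa\le\zeta/32$ with $6\kappa^{2/3}\le1/j!$. Since $\gamma\le1/2$, there is $L\ge1$ depending only on $j,\kappa$ such that
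$$\gamma^L\le\min\big\{\kappa\gamma^{\log(1/\kappa)/\kappa},\ \kappa(\gamma/2)^{2j+1}\big\}.$$
Every set $S$ of mass at least $\gamma^L$ satisfies
$$\pi_S:=(p_S\otimes p_S)(K>2/3)\le\gamma^L\le\kappa(\gamma/2)^{2j+1}.\tag{4}$$
By Lem. B.1(iii), it also satisfies $b_S\ge\gamma$.

**Step 1: A stable set.** Start with $S=\Omega$. If some $T\subseteq S$ has $p_S(T)\ge\kappa$ and $b_T\le(1-\kappa)b_S$, replace $S$ by $T$. After $\lfloor\log(1/\gamma)/\kappa\rfloor+1$ replacements, the mass would be at least $\gamma^L$ and the slack less than $\gamma$, which is impossible. So the process stops earlier, at a set $S$ of mass at least $\gamma^L$.

Write $m=m_S$ and $b=b_S\ge\gamma$. From now on, expectations are under $p_S$ or $p_S\otimes p_S$. The stopping rule says
$$\|m_T\|^2-\|m\|^2<\kappa b\qquad\text{whenever }T\subseteq S,\ p_S(T)\ge\kappa.\tag{5}$$

**Step 2: The component along the mean.** Put $h=\langle\Phi-m,m\rangle$. Then $\mathbb Eh=0$ and
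$$\|m_T\|^2-\|m\|^2=2\mathbb E_Th+\|m_T-m\|^2.\tag{6}$$
By (5) and (6), the set $\{h>\kappa b/2\}$ has $p_S$-mass less than $\kappa$. Also
$$h(x)=\mathbb E_{x'}K(x,x')-\|m\|^2\le b+p_S\big(K(x,\cdot)>2/3\big).$$
Hence $\mathbb Eh_+\le\kappa b/2+\kappa b+\pi_S\le2\kappa b$, and so $\mathbb E|h|\le4\kappa b$.

Set $S^\circ=\{x\in S:|h(x)|\le b/8\}$. Markov's inequality gives $p_S(S^\circ)\ge1-32\kappa$. This proves (a) and (b).

**Step 3: Moments of residual inner products.** Let $Q(x,x')=\langle e(x),e(x')\rangle$, so $|Q|\le4$. On $S^\circ\times S^\circ$ we have $Q=K-\|m\|^2-h(x)-h(x')$, and elsewhere $Q=0$. Thus $Q\le2b$ wherever $K\le2/3$.

For every integer $i\ge1$ we have $\mathbb EQ^i=\|\mathbb Ee^{\otimes i}\|^2\ge0$. For odd $i$, the negative part of $Q$ therefore has no larger $i$-th moment than the positive part. With (4),
$$\mathbb E|Q|^{2j+1}\le2\,\mathbb EQ_+^{2j+1}\le2\big((2b)^{2j+1}+4^{2j+1}\pi_S\big)\le3(2b)^{2j+1}.$$
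It follows that
$$\|Q\|_{L^i}\le3b\qquad(1\le i\le2j+1).\tag{7}$$

**Step 4: The operator norm.** If $p_S(T)\ge1/2$, multiply (6) by $p_S(T)^2$ and use (5) to get
$$\|\mathbb E[\mathbf 1_T(\Phi-m)]\|^2\le\kappa b+2\mathbb E|h|\le9\kappa b.$$
Passing to the complement only changes the sign of the vector, so this holds for every $T\subseteq S$.

Fix a unit vector $a$ and take $T=\{\langle\Phi-m,a\rangle>0\}$. Then
$$\mathbb E|\langle e,a\rangle|\le\mathbb E|\langle\Phi-m,a\rangle|\le6\sqrt{\kappa b}.$$
By (7), $\mathbb E\langle e,a\rangle^4\le\|\mathbb Ee^{\otimes4}\|=(\mathbb EQ^4)^{1/2}\le9b^2$. Hölder's inequality gives $\mathbb E\langle e,a\rangle^2\le(36\kappa b)^{1/3}(9b^2)^{1/3}$. Hence
$$\|\Sigma\|_{\mathrm{op}}\le7\kappa^{1/3}b.\tag{8}$$

**Step 5: The Hilbert–Schmidt norm.** Put $\sigma=\|\Sigma\|_{\mathrm{HS}}=\|Q\|_{L^2}\le3b$, and assume $\sigma>0$. Let $\Pi$ be the orthogonal projection onto symmetric tensors of order $2j$. Since $\sigma^2=\mathbb E\langle e,\Sigma e\rangle$, Jensen's inequality and (7) give
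$$\sigma^{2j}\le\mathbb E\langle e,\Sigma e\rangle^j=\big\langle\mathbb Ee^{\otimes2j},\Pi\Sigma^{\otimes j}\big\rangle\le(3b)^j\|\Pi\Sigma^{\otimes j}\|.\tag{9}$$

The quantity $\|\Pi\Sigma^{\otimes j}\|^2=\langle\Sigma^{\otimes j},\Pi\Sigma^{\otimes j}\rangle$ is an average over the $(2j-1)!!\ge j!$ perfect matchings of $2j$ indices. Overlay a matching with $\{1,2\},\dots,\{2j-1,2j\}$. If the resulting cycles have lengths $2\ell_1,\dots,2\ell_c$, its contribution is
$$\prod_{i=1}^c\operatorname{tr}\Sigma^{2\ell_i}\le\sigma^{2c}\|\Sigma\|_{\mathrm{op}}^{2(j-c)}.$$
Exactly one matching has $c=j$. Since $\|\Sigma\|_{\mathrm{op}}\le\sigma$,
$$\|\Pi\Sigma^{\otimes j}\|^2\le\sigma^{2j}/j!+\sigma^{2j-2}\|\Sigma\|_{\mathrm{op}}^2.$$
Square (9) and divide by $\sigma^{2j-2}(3b)^{2j+2}$. Using $\sigma\le3b$ and (8),
$$\Big(\frac{\sigma}{3b}\Big)^{2j+2}\le\frac1{j!}+6\kappa^{2/3}\le\frac2{j!}.$$
By the choice of $j$, this is (c). ∎

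### B.3 Replacing Positive Pairs by Independent Draws from Their Cells

For $F:\mathcal X\times\mathcal Y\to\mathbb R$, let $\|F\|_*$ be the infimum of $\sup\|U\|\cdot\sup\|V\|$ over measurable Hilbert-space factorizations $F(x,y)=\langle U(x),V(y)\rangle$. Direct sums and tensor products show that $\|\cdot\|_*$ is subadditive and submultiplicative.

**Lemma B.3.** *Let $\{S\}$ and $\{S'\}$ be finite refinements of partitions that satisfy (1). Then*
$$\Big|\mathbb E_PF-\sum_{S,S'}P(S\times S')\,\mathbb E_{p_S\otimes p_{S'}}F\Big|\le2\eta\|F\|_*.$$

*Proof.* Take a factorization, and let $\bar U,\bar V$ be the averages of $U,V$ over the refined cells. The sum equals $\mathbb E_P\langle\bar U,\bar V\rangle$. The difference is therefore
$$\mathbb E_P\langle U-\bar U,V\rangle+\mathbb E_P\langle\bar U,V-\bar V\rangle.$$
Both $U-\bar U$ and $V-\bar V$ have mean zero on the original cells. Apply (1) to each coordinate and sum with Cauchy–Schwarz. Each term is at most $\eta\|U\|_{L^2}\|V\|_{L^2}$ in absolute value. ∎

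## C. Proofs for the Pooled Geometry

> **Proof intuition.** Attach to each point the radius of its $\delta$-neighborhood. Mutual neighbors then have $K\ge2/3$, while independent points of one modality rarely exceed $2/3$. Lem. B.2 splits each modality into pieces between which $K$ is concentrated below $2/3$. We express this concentration by a second moment whose factorization norm is polynomial in $d$. Lem. B.3 then carries it over to positive pairs.

**Proof of Thm. 3.1.** Put $\zeta=\varepsilon/28$ and take $L$ from Lem. B.2. Set
$$\eta=\zeta\gamma^2/72,\qquad\theta=\zeta/M(\eta),\qquad\delta=\theta^2\gamma^{3L}/2.$$
By Asm. 2.1, this $\delta$ is at least $(2d)^{-C}$ for some $C=C(\varepsilon,\beta)$. The event $\mathcal E$ in the theorem grows with $\delta$, so it suffices to treat this value. If $\nu(\mathbb R^d)\le\delta$, then $P(\mathcal E)\le p_x(\mathcal X_0)\le\delta\le\varepsilon$. Assume otherwise.

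**Step 1: Lifting to $\mathbb H$.** Define
$$r(z)=\inf\{s\ge0:\nu(\bar B(z,s))\ge\delta\}.$$
This function is finite and 1-Lipschitz. The closed ball of radius $r(z)$ around $z$ has $\nu$-mass at least $\delta$, and the open ball has $\nu$-mass at most $\delta$.

Let $\mathcal X_1=\{x\in\mathcal X_0:r(f(x))>0\}$, and map it to $\mathbb H$ by $x\mapsto(f(x),r(f(x)))$. Define $\mathcal Y_1$ and its map likewise.

On $\mathcal E$, the distance $\|f(X)-g(Y)\|$ is less than both radii. So $X\in\mathcal X_1$ and $Y\in\mathcal Y_1$. The Lipschitz property and Lem. B.1(ii) give
$$K(X,Y)\ge2/3\quad\text{on }\mathcal E.\tag{10}$$

If $x,x'\in\mathcal X_1$ have $K(x,x')>2/3$, then by Lem. B.1(ii) one embedding lies in the open ball of the other. Such pairs have $p_x\otimes p_x$-mass at most $2\delta$. The same holds in $\mathcal Y_1$.

**Step 2: Decomposition.** Take partitions with at most $M(\eta)$ cells that satisfy (1). Consider the intersection of a cell with $\mathcal X_1$. While its remaining part has mass at least $\theta$, the conditional law on that part satisfies the hypothesis of Lem. B.2, because $2\delta/\theta^2=\gamma^{3L}$. Remove the resulting set $S$, call it a *piece*, and repeat. Each piece has mass at least $\theta\gamma^L$, so the process ends.

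Call $x$ *good* if it belongs to $S^\circ$ for some piece $S$. The points of $\mathcal X_1$ that are not good have mass at most $M(\eta)\theta+\zeta=2\zeta$. Do the same in $\mathcal Y_1$.

For $x$ in a piece, write $m,b,\Sigma$ for the mean, slack and operator of that piece, and $e=e(x)$. Use primes for $y$. Define
$$\Delta=m'-m,\qquad W=b+b'+\|\Delta\|^2,\qquad Z=\langle e,\Delta\rangle-\langle\Delta,e'\rangle+\langle e,e'\rangle.$$
Set $F(x,y)=Z^2/W^2$ if both points lie in pieces, and $F=0$ otherwise.

**Step 3: $F$ is large on good mutual neighbors.** The definition of slack gives $2/3-\langle m,m'\rangle=W/2$. For good $x,y$ the feature vectors are $m+e$ and $m'+e'$, so Lem. B.2(b) gives
$$K(x,y)-\langle m,m'\rangle=\langle e,m\rangle+\langle e',m'\rangle+Z\le W/8+Z.$$
By (10), a good pair in $\mathcal E$ has $Z\ge3W/8$, and so $F\ge1/8$. Therefore
$$P(\mathcal E)\le4\zeta+8\,\mathbb E_PF.\tag{11}$$

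**Step 4: $F$ is small on independent draws.** Draw $x,y$ independently from two fixed pieces. By Lem. B.2(c),
$$\mathbb EZ^2\le3\big(\langle\Delta,\Sigma\Delta\rangle+\langle\Delta,\Sigma'\Delta\rangle+\operatorname{tr}\Sigma\Sigma'\big)\le3\zeta\big((b+b')\|\Delta\|^2+bb'\big).$$
Both terms in the last bracket are at most $W^2/4$, and $W$ is constant on the pair of pieces. So the average of $F$ there is at most $2\zeta$.

**Step 5: Transfer to positive pairs.** Expand
$$Z=\langle e,m'\rangle-\langle e,m\rangle-\langle m',e'\rangle+\langle m,e'\rangle+\langle e,e'\rangle.$$
Means have norm at most $1$ and residuals at most $2$, so $\|Z\|_*\le12$. Next,
$$W^{-2}=\int_0^\infty s\,e^{-sb}e^{-sb'}e^{-s\|m-m'\|^2}\,ds$$
is a positive semidefinite kernel in $(b,m)$ and $(b',m')$. Its diagonal is $(2b)^{-2}\le(2\gamma)^{-2}$. Setting all feature vectors to zero outside the pieces gives $\|F\|_*\le36/\gamma^2$.

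Apply Lem. B.3 to the partitions formed by the pieces and the rest of each cell. We obtain
$$\mathbb E_PF\le2\zeta+72\eta/\gamma^2=3\zeta.$$
By (11), $P(\mathcal E)\le28\zeta=\varepsilon$. ∎

**Proof of Cor. 3.1.** Take $\mathcal X_0=\mathcal X$ and $\mathcal Y_0=\mathcal Y$, so that $\nu=q_f+q_g$. A query with ball $B$ succeeds with probability $(1-q_f(B))^N(1-q_g(B))^N\le e^{-N\nu(B)}$. Outside an event of probability at most $\varepsilon$, one of the two balls has $\nu(B)\ge\delta$. ∎

## D. Proofs for Cross-Modal Retrieval

### D.1 Proofs of Thm. 4.1 and Cor. 4.1

> **Proof intuition.** Remove the balls that contain much of one modality and almost none of the other. Their union is a modality probe, so high overlap means that much of the data survives. Among the survivors, small cross-modal rank implies small pooled rank, which Thm. 3.1 excludes.

**Proof of Thm. 4.1.** Put $\varepsilon'=\varepsilon/3$, and let $\delta$ be given by Thm. 3.1 for $\varepsilon'$. Choose the integer $C$ so that $k=(2d)^C\ge2/(\varepsilon'\delta)$ for all $d$.

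**Step 1: Building the probes.** Start with $U=\emptyset$. While some closed ball $B$ satisfies $q_g(B)<1/k$ and $q_f(B\setminus U)\ge\delta/2$, add it to $U$. At most $2/\delta\le k$ balls are added, and $q_g(U)\le2/(\delta k)\le\varepsilon'$. By the definition of $\alpha$, we have $q_f(U)\le1-\alpha+\varepsilon'$.

Construct $V$ in the same way with the modalities exchanged. The sets $\mathcal X_0=\{f\notin U\}$ and $\mathcal Y_0=\{g\notin V\}$ each have mass at least $\alpha-\varepsilon'$. Adding mass at most $\varepsilon'$ to each makes them admissible in Def. 2.3. Hence
$$P(\mathcal X_0\times\mathcal Y_0)\ge\varphi(\alpha)-2\varepsilon'.$$

**Step 2: Ranks.** If $\mathrm{rk}_X<1/k$, the stopping rule gives $q_f(B_X\setminus U)<\delta/2$. With $\nu$ as in Thm. 3.1,
$$\nu(B_X)\le q_f(B_X\setminus U)+q_g(B_X)<\delta.$$
The same holds for $Y$. So the pairs in $\mathcal X_0\times\mathcal Y_0$ with both ranks below $1/k$ have probability at most $\varepsilon'$. This proves (3).

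**Step 3: Recall and loss.** A query of rank $\rho\ge1/k$ succeeds with probability at most $e^{-N/k}$. This gives the recall bounds.

For such a query, the number $H$ of negatives at least as close as the partner is $\mathrm{Binomial}(N,\rho)$. Its loss is at least $\log(1+H)$ at every temperature. Since $\mathbb E[1/(1+H)]\le1/((N+1)\rho)$, Jensen's inequality gives $\mathbb E\log(1+H)\ge\log(N/k)$. Every other term of the loss is nonnegative, so (3) gives the loss bound. ∎

**Proof of Cor. 4.1.** For fixed $\varepsilon$ we have $k=N^{o(1)}$. Under either hypothesis, Thm. 4.1 gives $\varphi(\alpha_{\mathrm{TV}})\le\varphi(\alpha_k)\le\varepsilon+o(1)$. So $\varphi(\alpha_{\mathrm{TV}})\to0$. By (2), $\varphi(\alpha)\ge\alpha\big((1+\lambda)\alpha-\lambda\big)$, and the claim follows. ∎

### D.2 Proof of Thm. 4.2

The upper bounds follow from Thm. 4.1, because $\alpha_k\ge\alpha_{\mathrm{TV}}$ and $k=N^{o(1)}$ for each fixed $\varepsilon$. For the lower bounds, fix $\varepsilon>0$ and take $u,v,t$ from Def. 2.1. We construct encoders in dimension $O_\varepsilon(\log N)$, which can be padded with zeros to dimension $d_N$.

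We use two standard facts. Non-atomic standard measure spaces of equal finite mass are isomorphic modulo null sets. And if $\xi'$ is uniform on $\{\pm\ell^{-1/2}\}^\ell$, Hoeffding's inequality gives $\Pr(\langle\xi,\xi'\rangle\ge s)\le e^{-\ell s^2/2}$ for every unit vector $\xi$.

**Step 1: Overlap $\alpha$.** Choose $A,B$ of mass $\alpha$ with $P(A\times B)\le\varphi(\alpha)+\varepsilon$, taking them empty if $\alpha=0$. Let $\psi:A\to B$ be an isomorphism, and let $\xi:A\to\{\pm\ell^{-1/2}\}^\ell$ be uniformly distributed. Define
$$\begin{aligned}
\sqrt{42}\,f(x)=\sqrt{42}\,g(\psi x)&=\big(u(x),\,v(\psi x),\,0,\,2,\,0,\,6\xi(x)\big),&&x\in A,\\
\sqrt{42}\,f(x)&=\big(0,\,u(x),\,u(x),\,5,\,\sqrt{15},\,0\big),&&x\notin A,\\
\sqrt{42}\,g(y)&=\big(v(y),\,0,\,v(y),\,5,\,-\sqrt{15},\,0\big),&&y\notin B.
\end{aligned}$$
These encoders have unit norm, dimension $3d_0+2+\ell$, and $\alpha_{\mathrm{TV}}\ge\alpha$.

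Outside $A\times B$ we have $42\langle f(x),g(y)\rangle=10+\langle u(x),v(y)\rangle\ge9$. Inside, $42\langle f(x),g(y)\rangle\le6+36\langle\xi(x),\xi(\psi^{-1}y)\rangle$.

A positive pair outside $A\times B$ therefore almost surely beats every negative, except those inside $A\times B$ whose sign vectors have inner product at least $1/12$. Thus
$$R_N\ge1-\varphi(\alpha)-\varepsilon-2Ne^{-\ell/288}.$$
Taking $\ell=\lceil576\log N\rceil$ proves (i).

**Step 2: A hierarchy of levels.** For (ii), identify $(\mathcal Y,p_y)$ with $(\mathcal X,p_x)$ by an isomorphism. We take $f=g$, so the marginals match. The function
$$E(x,y)=\big(t-\langle u(x),v(y)\rangle\big)\big(t-\langle u(y),v(x)\rangle\big)$$
is symmetric and nonnegative. It vanishes $P$-a.s. and is positive for almost every independent pair. Tensor products give $-E(x,y)=\langle U(x),V(y)\rangle$ with bounded maps $U,V$ into $\mathbb R^{(d_0+1)^2}$.

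Split the space into $J$ levels of mass $1/J$. The indicator that two points have the same level has $\|\cdot\|_*\le1$. Its average on a pair of cells $S\times S'$ is at most $1/(Jp_y(S'))$. By Lem. B.3, a positive pair has equal levels with probability at most $2\eta+M(\eta)/J$. Fix $\eta$ and then $J$ to make this at most $\varepsilon$.

There are numbers $t_1>\dots>t_J>0$ and vectors $c_i\in\mathbb R^J$ of norm at most $1/2$ such that
$$\langle c_i,c_j\rangle=t_i\quad(j<i),\qquad\|c_i\|^2<t_i.$$
To see this, let $\mathbf e_i$ be the standard basis, and start with $t_1=1$ and $c_1=\mathbf e_1/2$. Suppose $c_1,\dots,c_{i-1}$ form a basis of $\mathbb R^{i-1}$. Choose $w$ in that span with $\langle w,c_j\rangle=1$ for all $j<i$. Set $c_i=t_i(w+\mathbf e_i)$ with $t_i>0$ sufficiently small.

**Step 3: The encoder.** Use one block $\mathbb R^J$, one block $\mathbb R^{(d_0+1)^2}$ for each pair of distinct levels, and one block $\mathbb R^\ell$ for each level. Let $\xi(x)$ be uniform on $\{\pm\ell^{-1/2}\}^\ell$ within each level. For $x$ at level $i$, the nonzero blocks of $f(x)$ are:

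- $c_i$ in the first block;
- $\sigma U(x)$ in block $\{i,j\}$ for $j<i$, and $\sigma V(x)$ in block $\{i,j\}$ for $j>i$;
- in block $i$, the nonnegative multiple of $\xi(x)$ that makes $\|f(x)\|=1$.

For small enough $\sigma,s>0$, independent of $N$ and $\ell$, this is well defined and
$$\langle f(x),f(y)\rangle\ \begin{cases}=t_{\max(i,j)}-\sigma^2E(x,y)&\text{at levels }i\ne j,\\ \le t_i-s+\langle\xi(x),\xi(y)\rangle_+&\text{at a common level }i.\end{cases}$$

Take a positive pair with different levels, and use the end with the higher level $i$ as the query. Its partner scores $t_i$. A negative at any other level almost surely scores less. A negative at level $i$ scores less except with probability $e^{-\ell s^2/2}$. Hence
$$\mathrm{AvgR}_N\ge\tfrac12(1-\varepsilon)-Ne^{-\ell s^2/2}.$$
Taking $\ell=\lceil4s^{-2}\log N\rceil$ proves (ii). ∎

### D.3 Proof of Prop. 5.1

(i) In the space of traceless symmetric matrices, put
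$$u(x)=\sqrt{\tfrac n{n-1}}\Big(xx^\top-\tfrac1nI\Big),\qquad v(y)=-u(y).$$
These have unit norm, and $\langle u(x),v(y)\rangle=(1-n\langle x,y\rangle^2)/(n-1)$. This verifies Def. 2.1 with $t=1/(n-1)$.

Both conditional expectations are the Funk transform. By the Funk–Hecke formula, it annihilates spherical harmonics of odd degree and multiplies those of degree $2j\ge2$ by
$$(-1)^j\frac{1\cdot3\cdots(2j-1)}{(n-1)(n+1)\cdots(n+2j-3)}.$$
The absolute values decrease in $j$, so $\lambda=1/(n-1)$. They are at most $(2j-1)!!/(2j)!!\le(2j+1)^{-1/2}$. The transform therefore maps $L^2$ boundedly to $H^{1/2}$, and Prop. A.1 applies.

(ii) Apply Thm. 4.1 with $\varepsilon=c-1/2$. If $\mathrm{AvgR}_N\ge c$, then either $N<k$ or $e^{-N/k}\ge c-1/2$. In both cases $N=O((2d)^C)$, which is the lower bound.

For the upper bound, partition the sphere into $O(h^{-(n-1)})$ cells of positive mass and diameter at most $h<1$. Join two cells if their product has positive $P$-mass. Let $f(x)=g(x)$ be the normalized indicator vector of the edges at the cell of $x$.

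A positive pair almost surely has positive inner product. A negative $y'$ has zero inner product with $x$ unless it lies in the same cell or an adjacent one. Adjacency forces $|\langle x,y'\rangle|\le2h$, so both ranks are $O(h)$. With $h=N^{-2}$ we get $R_N=1-O(1/N)$ in dimension $O(N^{4(n-1)})$. ∎

## E. Discussion

**Size of the exponent.** The constant $C(\varepsilon,\beta)$ produced by the proof is very large. The results establish polynomial scaling, but they give no numerical prediction for a model with $d=512$. The optimal exponent is open.

**Scope of the data assumption.** We have not tested Asm. 2.1 on image–text data. Some such assumption is necessary, since a non-atomic variable shared exactly by the modalities gives perfect gap-free retrieval on a circle.

**Which gap is forced.** Thm. 4.1 forces a gap that is visible to a union of polynomially many balls. It does not force different centroids, and no theorem with these hypotheses could: the encoders $u,v$ of App. D.3 have equal means and covariances but disjoint supports. Methods that match only low moments can therefore succeed while the gap studied here remains.

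**Average recall at partial overlap.** We determine the frontier for two-way recall at every $\alpha$, and for average recall at $\alpha=1$. For intermediate $\alpha$, our results place the best average recall asymptotically between $\max\{1-\varphi(\alpha),1/2\}$ and $1-\varphi(\alpha)/2$. Its exact value is open.
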